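# A Short Convergence Proof for the Halpern Subgradient Method for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Thang and Khoa's theorem that, under their continuity and Lipschitz assumptions, every infinite run of the Halpern subgradient method for a solvable pseudomonotone equilibrium problem converges strongly to the solution nearest the starting point. The recursion for the squared error contains a quadratic penalty function, and one weak compactness argument applied to this function gives the theorem. No preliminary bound on the iterates and no division into monotone and nonmonotone cases is needed. The argument also covers their algorithm with fixed point constraints, provided the demicontractive mappings are demiclosed. An example shows that this proviso cannot be omitted.

*2020 Mathematics Subject Classification:* 65K10, 90C25, 47J25.

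*Key words and phrases:* Equilibrium problem, pseudomonotone bifunction, Halpern subgradient method, quadratic penalty, strong convergence.

## 1. Introduction

Fix a nonempty closed convex set $C$ in a real Hilbert space $\mathcal H$, and a bifunction $f:\mathcal H\times\mathcal H\to\mathbb R$ that is convex and subdifferentiable in its second variable. The equilibrium problem [2] reads:

$$\text{Find } x^*\in C \text{ such that } f(x^*,w)\ge 0\quad\forall w\in C. \tag{1.1}$$

Its solution set is written $Sol(C,f)$.

The choice $f(x,w)=\langle F(x),w-x\rangle$ turns (1.1) into a variational inequality. For that problem, the projection and contraction methods of He [5] and of Solodov and Tseng [11] use one projection onto $C$ per step. Shehu, Dong and Jiang [10] combined such a step with Halpern's iteration [4]. Thang and Khoa [12] carried the method over to (1.1). Their algorithm computes a corrected point $z^k$ from $x^k$ and sets

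$$x^{k+1}=\alpha_kx^0+(1-\alpha_k)z^k.$$

Their main result [12, Theorem 3.6] states that $x^k$ converges strongly to the solution $x^*$ nearest to $x^0$. It assumes that a solution exists, that $f$ is pseudomonotone and weakly continuous, and that its subdifferential satisfies a Lipschitz condition.

The proof in [12] first bounds the iterates. It then estimates $\langle x^0-x^*,x^{k+1}-x^*\rangle$ in two cases, according to whether $\|x^k-x^*\|$ is eventually nonincreasing, using Maingé's subsequence construction [7] in the second. Two ways of shortening such proofs are known to us.

- The case distinction can be moved into a lemma on real sequences, such as that of Saejung and Yotkaew [9]; see also [1, Lemma 3.1]. The closest proof of this kind is that of Khatibzadeh and Mohebbi [6, Theorem 2.3] for strongly quasi-nonexpansive mappings. It bounds the iterates, applies the metric form of identity (2.1) below (see also Saejung [8]), and verifies the subsequence hypothesis of the Saejung–Yotkaew lemma using lower semicontinuity of the distance.
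- The squared residual divided by $\alpha_k$ can be subtracted from the inner product above, after which Xu's lemma [13] suffices. We recall this device from work on split fixed point problems, for instance [14], and do not know where it first appeared. There one first bounds the iterates and then shows that the upper limit of the resulting expression is finite.

We combine identity (2.1) from the first approach with the division by $\alpha_k$ from the second. The error recursion then contains the quantity

$$\|z^k-x^0\|^2+\frac1{\alpha_k}\|x^k-z^k\|^2. \tag{1.2}$$

This is a quadratic penalty function for the problem of finding the solution nearest to $x^0$. Along any subsequence on which (1.2) is bounded, its first term gives a weak cluster point, and its second term forces that point to be a solution. This is the classical reasoning for exterior penalty methods [3, Section 4.1].

Our contribution is the observation that this reasoning replaces the boundedness lemma, the finiteness argument and the case distinction together. The convexity of $Sol(C,f)$ and the variational characterization of the projection are not used either. The only lemma on real sequences is the simplest form of Xu's lemma, which we prove. All hypotheses are those of [12, Theorem 3.6] or weaker.

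Section 2 collects the elementary tools, and Section 3 proves the main theorem. Section 4 adds fixed point constraints given by demiclosed demicontractive mappings. The iterations are unchanged, so we refer to [12, Section 5] for numerical experiments.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $d_H$ for the Hausdorff distance, and

$$\partial_2f(x,y)=\{u\in\mathcal H:\ \langle u,w-y\rangle\le f(x,w)-f(x,y)\ \ \forall w\in\mathcal H\}.$$

Bounded sequences in $\mathcal H$ have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. In particular, a nonempty weakly sequentially closed set $D$ contains a point nearest to any given $x$: take a weak cluster point of a minimizing sequence. When this point is unique, it is denoted by $Pr_D(x)$. We also use the identity

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.1}$$

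**Definition 2.1.** The bifunction $f$ is *pseudomonotone on $C$* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$.

**Definition 2.2.** A mapping $S:\mathcal H\to\mathcal H$ with nonempty fixed point set $Fix(S)$ is

(i) *$\beta$-demicontractive*, where $\beta\in[0,1)$, if $\|Sx-p\|^2\le\|x-p\|^2+\beta\|x-Sx\|^2$ for all $x\in\mathcal H$ and $p\in Fix(S)$;

(ii) *demiclosed* if $w^k\rightharpoonup w$ and $\|w^k-Sw^k\|\to0$ imply $Sw=w$.

**Lemma 2.3.** ([13]) *Let $a_k\ge0$, $\alpha_k\in(0,1)$ and $\sum_k\alpha_k=\infty$. If*

$$a_{k+1}\le(1-\alpha_k)a_k+\alpha_k\delta_k$$

*for real numbers $\delta_k$ with $\limsup_k\delta_k\in[-\infty,0]$, then $a_k\to0$.*

*Proof.* Given $\eta>0$, choose $N$ with $\delta_k\le\eta$ for $k\ge N$. For these $k$ we have $a_{k+1}-\eta\le(1-\alpha_k)(a_k-\eta)$, so

$$a_{k+1}-\eta\le(a_N-\eta)\prod_{i=N}^k(1-\alpha_i)\to0.$$

Hence $\limsup_k a_k\le\eta$. □

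## 3. Halpern subgradient method

### 3.1. Assumption

The following conditions are imposed on $f$.

$A_1$. $f(x,x)=0$ for $x\in C$, $f$ is pseudomonotone on $C$, and $f(\cdot,w)$ is weakly sequentially upper semicontinuous on $C$ for each $w\in C$.

$A_2$. There is $L\ge0$ with $d_H\big(\partial_2f(x,y),\partial_2f(y,y)\big)\le L\|x-y\|$ for all $x\in\mathcal H$ and $y\in C$.

$A_3$. $Sol(C,f)\ne\emptyset$.

$A_4$. For each $x\in\mathcal H$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathcal H$.

**Remark 3.1.** Conditions $A_2$–$A_4$ are those of [12]. Condition $A_1$ follows from its counterpart there, which requires joint weak sequential continuity of $f$.

### 3.2. Algorithm

**Algorithm 3.2.** ([12]) Take $x^0\in\mathcal H$, $\mathcal L>L$ and parameters satisfying

$$\begin{cases}\alpha_k\in(0,1),\quad \alpha_k\to0,\quad \sum_k\alpha_k=\infty,\\ \epsilon_k\ge0,\quad \rho_k\epsilon_k/\alpha_k\to0,\\ \lambda_k\in[a,b]\subset(0,1/\mathcal L),\end{cases} \tag{3.1}$$

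where $\rho_k$ is defined in Step 3. For $k=0,1,\dots$, perform the following steps.

**Step 1.** Compute

$$y^k=\operatorname{argmin}\Big\{\lambda_kf(x^k,y)+\tfrac12\|y-x^k\|^2:\ y\in C\Big\},$$

and stop if $y^k=x^k$.

**Step 2.** Select $u^k\in\partial_2f(x^k,y^k)$ and $v^k\in\partial_2f(y^k,y^k)$ with

$$\langle x^k-y^k-\lambda_ku^k,\,w-y^k\rangle\le\epsilon_k\quad\forall w\in C,\qquad \|u^k-v^k\|\le\mathcal L\|x^k-y^k\|.$$

**Step 3.** Put

$$d^k=x^k-y^k-\lambda_k(u^k-v^k),\qquad \rho_k=\frac{\langle x^k-y^k,d^k\rangle}{\|d^k\|^2},\qquad z^k=x^k-\rho_kd^k.$$

**Step 4.** Put $x^{k+1}=\alpha_kx^0+(1-\alpha_k)z^k$.

**Remark 3.3.** (a) Lemma 3.4 shows that $d^k\ne0$ and $\rho_k>0$, whatever the value of $\epsilon_k$. The requirement $0<\rho_k\epsilon_k\le\alpha_k^3$ of [12] therefore implies the second line of (3.1). The further requirement $\sum_k\sqrt{\rho_k\epsilon_k}<\infty$ made there is not needed.

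(b) Steps 1 and 2 can be carried out. By $A_4$, the function $f(x^k,\cdot)$ is finite, convex and lower semicontinuous, hence continuous. So $y^k$ exists, and its optimality condition supplies a $u^k$ that works even with $\epsilon_k=0$. A suitable $v^k$ exists by $A_2$, because $L\|x^k-y^k\|<\mathcal L\|x^k-y^k\|$.

(c) If $y^k=x^k$, the same optimality condition gives $f(x^k,w)\ge\langle u^k,w-x^k\rangle\ge0$ for all $w\in C$. Thus the algorithm stops only at a solution. As in [12], the convergence theorem concerns infinite runs.

### 3.3. Convergence analysis of the algorithm

We first record two facts about a single step. Estimates of this type are standard for projection and contraction methods [5, 11, 12].

**Lemma 3.4.** *Assume $A_1$–$A_4$. At every step with $x^k\neq y^k$ we have $d^k\ne0$ and*

*(i) $\rho_k\ge\frac12$ and $(1-b\mathcal L)\|x^k-y^k\|\le\|d^k\|\le2\|x^k-z^k\|$;*

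*(ii) $\langle d^k,w-z^k\rangle\le\lambda_kf(y^k,w)+\epsilon_k$ for all $w\in C$.*

*Proof.* By Step 2,

$$\|(x^k-y^k)-d^k\|\le b\mathcal L\|x^k-y^k\|\le\|x^k-y^k\|.$$

The triangle inequality gives the lower bound on $\|d^k\|$, so $d^k\ne0$. Squaring the outer terms gives $\|d^k\|^2\le2\langle x^k-y^k,d^k\rangle$, that is, $\rho_k\ge\frac12$. Since $x^k-z^k=\rho_kd^k$, (i) follows.

The definition of $\rho_k$ says that $\langle d^k,z^k-y^k\rangle=0$. Hence, by Step 2 and $f(y^k,y^k)=0$,

$$\begin{aligned}\langle d^k,w-z^k\rangle&=\langle x^k-y^k-\lambda_ku^k,w-y^k\rangle+\lambda_k\langle v^k,w-y^k\rangle\\&\le\epsilon_k+\lambda_kf(y^k,w).\qquad\square\end{aligned}$$

**Theorem 3.5.** *Assume $A_1$–$A_4$, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 3.2. Then $Sol(C,f)$ has a unique point nearest to $x^0$, and $\{x^k\}$ converges strongly to this point $Pr_{Sol(C,f)}(x^0)$.*

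*Proof.* By $A_1$ and $A_3$, the set $Sol(C,f)$ is weakly sequentially closed and nonempty. Let $x^*$ be any point of it nearest to $x^0$, and put $R=\|x^0-x^*\|$.

Pseudomonotonicity gives $f(y^k,x^*)\le0$. Taking $w=x^*$ in Lemma 3.4 (ii) and multiplying by $2\rho_k$, we get

$$\|x^k-z^k\|^2+\|z^k-x^*\|^2-\|x^k-x^*\|^2=2\langle x^k-z^k,x^*-z^k\rangle\le2\rho_k\epsilon_k.$$

Together with (2.1), this yields

$$\begin{aligned}\|\alpha_kx^0+(1-\alpha_k)z^k-x^*\|^2&=\alpha_kR^2+(1-\alpha_k)\|z^k-x^*\|^2-\alpha_k(1-\alpha_k)\|z^k-x^0\|^2\\&\le(1-\alpha_k)\|x^k-x^*\|^2+\alpha_k\Big(R^2-\Phi_k+\frac{2\rho_k\epsilon_k}{\alpha_k}\Big),\end{aligned} \tag{3.2}$$

where

$$\Phi_k=(1-\alpha_k)\Big(\|z^k-x^0\|^2+\frac1{\alpha_k}\|x^k-z^k\|^2\Big).$$

The left side of (3.2) is $\|x^{k+1}-x^*\|^2$. By (3.1) and Lemma 2.3, we obtain $x^k\to x^*$ once we show that $\ell:=\liminf_k\Phi_k\ge R^2$.

We may suppose $\ell<\infty$. Pass to a subsequence on which $\Phi_k\to\ell$; all limits below are taken along it. Since $\alpha_k\to0$, the definition of $\Phi_k$ shows that $z^k$ is bounded and $x^k-z^k\to0$ on this subsequence. After a further extraction, $z^k\rightharpoonup\bar z$.

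Lemma 3.4 (i) gives $d^k\to0$, $x^k-y^k\to0$ and $0\le\epsilon_k\le2\rho_k\epsilon_k\to0$. In particular $y^k\rightharpoonup\bar z$, so $\bar z\in C$. By $A_1$, Lemma 3.4 (ii) and $\lambda_k\ge a$,

$$f(\bar z,w)\ge\limsup f(y^k,w)\ge\lim\frac{\langle d^k,w-z^k\rangle-\epsilon_k}{\lambda_k}=0\qquad\forall w\in C.$$

Thus $\bar z\in Sol(C,f)$, and therefore

$$R^2\le\|\bar z-x^0\|^2\le\liminf\|z^k-x^0\|^2\le\ell. \tag{3.3}$$

This proves that the whole sequence $\{x^k\}$ converges to $x^*$. As $x^*$ was an arbitrary nearest point, the nearest point is unique. □

By Remarks 3.1 and 3.3 (a), Theorem 3.5 contains [12, Theorem 3.6].

## 4. Common solutions of equilibrium and fixed point problems

Given mappings $S_1,\dots,S_r:\mathcal H\to\mathcal H$, we now seek a point of

$$\Omega=Sol(C,f)\cap\bigcap_{j=1}^rFix(S_j).$$

The new constraints add one term to the penalty function.

### 4.1. Assumption

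$B_1$. The bifunction $f$ satisfies $A_1$–$A_4$, and $\Omega\ne\emptyset$.

$B_2$. Each $S_j$ is $\beta_j$-demicontractive and demiclosed.

### 4.2. Algorithm

**Algorithm 4.1.** ([12]) Fix $\omega$ with $0<\omega<\min_j(1-\beta_j)/2$. Run Algorithm 3.2 with Step 4 replaced by the following.

**Step 4\*.** Put $p^k=\alpha_kx^0+(1-\alpha_k)z^k$, choose an index $j_k$ maximizing $\|p^k-S_jp^k\|$, and put

$$x^{k+1}=(1-\omega)p^k+\omega S_{j_k}p^k.$$

**Theorem 4.2.** *Under $B_1$ and $B_2$, every infinite sequence $\{x^k\}$ generated by Algorithm 4.1 converges strongly to $Pr_\Omega(x^0)$.*

*Proof.* By $A_1$ and demiclosedness, $\Omega$ is weakly sequentially closed. Let $x^*$ be any point of $\Omega$ nearest to $x^0$. Put $R=\|x^0-x^*\|$ and $m_k=\max_j\|p^k-S_jp^k\|$. Identity (2.1) and demicontractivity give

$$\|x^{k+1}-x^*\|^2\le\|p^k-x^*\|^2-\omega(1-\omega-\beta_{j_k})m_k^2\le\|p^k-x^*\|^2-\omega^2m_k^2.$$

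The derivation of (3.2) used only Steps 1–3, $x^*\in Sol(C,f)$ and $R=\|x^0-x^*\|$. Hence (3.2) bounds $\|p^k-x^*\|^2$. With $\Psi_k=\Phi_k+\omega^2m_k^2/\alpha_k$, we obtain

$$\|x^{k+1}-x^*\|^2\le(1-\alpha_k)\|x^k-x^*\|^2+\alpha_k\Big(R^2-\Psi_k+\frac{2\rho_k\epsilon_k}{\alpha_k}\Big).$$

We claim that $\ell:=\liminf_k\Psi_k\ge R^2$. Suppose $\ell<\infty$, and pass to a subsequence on which $\Psi_k\to\ell$. Along it, $\Phi_k$ is bounded and $m_k\to0$. As shown in the proof of Theorem 3.5, boundedness of $\Phi_k$ yields a further subsequence with $z^k\rightharpoonup\bar z\in Sol(C,f)$.

Since $p^k-z^k=\alpha_k(x^0-z^k)\to0$ along this subsequence, we also have $p^k\rightharpoonup\bar z$. Demiclosedness gives $\bar z\in\Omega$, so (3.3) holds again and proves the claim. Lemma 2.3 now gives $x^k\to x^*$, which also shows that the nearest point is unique. □

**Remark 4.3.** Demiclosedness is used in the proof of [12, Theorem 4.4], where it is treated as a consequence of demicontractivity. It has to be assumed separately. To see this, take $\mathcal H=\mathbb R$, $C=(-\infty,1]$, $f=0$, $r=1$ and

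$$S_1x=\begin{cases}(x+1)/2,&x>1,\\0,&x\le1.\end{cases}$$

Then $\Omega=Fix(S_1)=\{0\}$ and $|S_1x|\le|x|$, so $S_1$ is $0$-demicontractive. Start from $x^0=2$. Whenever $x^k>1$, we have $y^k=z^k=1$, $\rho_k=1$ and $p^k=1+\alpha_k$, so that

$$x^{k+1}=1+(1-\omega/2)\alpha_k>1.$$

The algorithm never stops, and $x^k\to1\notin\Omega$. The choice $\alpha_k=1/(k+2)$, $\epsilon_k=\alpha_k^3$, $\mathcal L=1$, $\lambda_k=\frac12$, $\omega=\frac14$ meets all the parameter conditions of [12]. This example does not affect the main theorem of that paper.
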